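# Robust ergodicity of unimolecular networks with several antithetic integral controllers: constant versus fluctuating rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat and Khammash studied the ergodicity of stochastic reaction networks whose rates are unknown constants in a box, and offered a sufficient test for time-varying rates. We compare these two kinds of robustness for a unimolecular network regulated by several antithetic integral controllers, assuming that each loop is output controllable and each species can be produced. We give a linear program, independent of the actuation and annihilation rates, that guarantees bounded exponential moments under all nonanticipating fluctuations in the box. For up to three controllers it is also necessary. With two controllers it is feasible exactly when the closed loop is ergodic at the vertices of the box. With three controllers the two notions separate. A closed loop can be exponentially ergodic for every constant rate vector in the box and yet transient under an independent two-state noise. Moreover, robustness to constant rates is then coNP-hard to decide, whereas robustness to fluctuating rates is decidable in polynomial time.

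## 1 Introduction

The antithetic integral controller [2] drives the mean count of a molecular species to a set-point, provided that the closed-loop network is ergodic with bounded moments. Reaction rates in a cell are poorly known, so ergodicity must be established for a whole range of them. Building on [4], Briat and Khammash [1, 3] treated rates that lie in a box. Their exact conditions use a Lyapunov vector that depends on the rates, and so require these rates to be constant. For time-varying rates they propose a constant vector as a sufficient condition.

This raises two questions. *Can fluctuations inside the box destabilize a closed loop that is ergodic at every point of the box? And which of the two kinds of robustness is harder to verify?*

The closed-loop results of [1–3] concern one controller. Random switching between a few prescribed networks is known to affect stability [5], and linear programs for networks with bounded auxiliary species are given in [6]. The recurrence criteria of [5, 6] need a restoring drift that grows linearly with the unbounded species. An integral controller has no such drift, because its state unwinds at a bounded speed.

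We consider a unimolecular network with $m$ controllers, under two connectivity assumptions stated in Section 2. We associate with each rate vector $\rho$ a set $\mathcal V(\rho)$ of *windup velocities*, which describe how the integrators drift when some controllers are inactive. For $m\le3$ and a stable open loop, we prove the following.

- The closed loop is exponentially ergodic for all constant rates if and only if *for every $\rho$ there is $w>0$* with $w^Ty<0$ on $\mathcal V(\rho)$ (Corollary 10).
- It has bounded exponential moments under all fluctuations if and only if *one $w$ serves every $\rho$*. This is a linear program (Theorem 9), which is sufficient for every $m$ (Theorem 7).

With two controllers the conditions coincide (Theorem 8). With three they differ, and an independent two-state noise can cause transience (Theorem 12). The first condition also becomes coNP-hard (Theorem 13).

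The geometry comes from reflected processes in an orthant, where boundary velocities, spiralling paths and linear Lyapunov functions are classical [7–11]. In particular, Corollary 10 is an analogue of the three-dimensional criterion of [9–11]. Uncertain reflection problems are studied in [12]. These results do not apply directly, since here the reflection is carried out by an unbounded network with varying rates. A similar contrast between tractable time-varying and hard time-invariant uncertainty is known in linear robust control [13, 14].

**Outline.** Section 2 defines the model. Section 3 treats fluctuating rates, and Section 4 proves the separation and hardness results. Section 5 computes two exact stability regions.

**Notations.** Vector inequalities are componentwise, $|\cdot|$ is the $\ell^1$ norm, $e_i$ is a basis vector, and $\mathbf 1$ is the vector of ones. We write $[m]=\{1,\dots,m\}$, and $G_j$ for column $j$ of $G$. Positive constants $c,\gamma$ may change from line to line, but depend neither on the state nor on $\rho$.

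## 2 Preliminaries on controlled networks

### 2.1 Unimolecular networks and their controllers

The network has species $X_1,\dots,X_d$ and $K$ reactions. Reaction $k$ has propensity $\rho_kx_{j(k)}$ and integer stoichiometric vector $\zeta_k\ge-e_{j(k)}$. Zeroth-order reactions have $j(k)=0$, with $x_0:=1$ and $e_0:=0$. The rates lie in
$$\mathcal P=\prod_{k=1}^K[\rho_k^-,\rho_k^+],\qquad 0<\rho_k^-\le\rho_k^+<\infty .$$
The identity $\sum_k\rho_kx_{j(k)}\zeta_k=A(\rho)x+b(\rho)$ defines a Metzler matrix $A(\rho)$ and a vector $b(\rho)\ge0$. Recall that a Metzler matrix $A$ is Hurwitz if and only if $v^TA<0$ for some $v>0$, and that then $-A^{-1}\ge0$.

Controller $i\in[m]$ consists of the reference, measurement, comparison and actuation reactions
$$\emptyset\xrightarrow{\mu_i}U_i,\qquad X_{\ell_i}\xrightarrow{\theta_i}X_{\ell_i}+Z_i,\qquad U_i+Z_i\xrightarrow{\eta_i}\emptyset,\qquad U_i\xrightarrow{\kappa_i}U_i+X_{n_i},$$
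with mass-action kinetics and fixed positive parameters. Let $B$ have columns $e_{n_i}$, let $C$ have rows $\theta_ie_{\ell_i}^T$, and let $D=\operatorname{diag}(\kappa_i)$.

For $j\ne j'$, draw an edge $j\to j'$ when $A_{j'j}>0$. This graph does not depend on $\rho$. **Throughout the paper we assume the following**, allowing paths of length zero.

- **(A1)** For each $i$ there is a path from $n_i$ to $\ell_i$. This is output controllability of loop $i$.
- **(A2)** Every species is reachable from some $n_i$ or from some $j$ with $b_j>0$.

The state is $\xi=(x,u,z)$ and the generator is $\mathcal L_\rho$, or simply $\mathcal L$. The total jump rate is at most $c\Lambda$, where $\Lambda:=1+|x|+|u|+u^Tz$. The closed loop is *ergodic* if its law converges in total variation to the same distribution from every initial state. It is *exponentially ergodic* if this convergence is exponentially fast.

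**Definition 1.** A rate process is *admissible* if it is predictable, takes values in $\mathcal P$, and each reaction has as intensity its propensity at $(\xi(t-),\rho(t))$. The closed loop is *uniformly stable* if there is $\epsilon>0$ such that $\sup_t\mathbb E\,e^{\epsilon|\xi(t)|}<\infty$ for every admissible process and every initial state.

This covers exogenous noise. It also covers *state feedbacks* $\rho(\xi)$, and hence nonlinear kinetics whose effective rates stay in $\mathcal P$. There is no explosion, since $\mathcal L_\rho|\xi|\le c(1+|\xi|)$.

### 2.2 Static gains and windup velocities

When $A(\rho)$ is Hurwitz, set
$$G(\rho)=-CA(\rho)^{-1}B,\qquad r(\rho)=\mu+CA(\rho)^{-1}b(\rho).$$
Then $G\ge0$, and $G_{ii}>0$ by (A1). For $\Phi=p^T(z-u)+h^Tx$ we have
$$\mathcal L_\rho\Phi=(h^TA(\rho)+p^TC)x+h^Tb(\rho)-p^T\mu+h^TBDu. \tag{1}$$
For $h^T=-p^TCA(\rho)^{-1}$ this becomes
$$\mathcal L_\rho\Phi=p^T\big(G(\rho)Du-r(\rho)\big). \tag{2}$$

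**Definition 2.** For $I\subsetneq[m]$, let
$$\mathcal D_I(\rho)=\{G(\rho)\nu-r(\rho):\ \nu\ge0,\ \nu_j=0\text{ for }j\notin I\},$$
$$\mathcal V_I(\rho)=\{y\in\mathcal D_I(\rho):\ y_i=0\text{ for }i\in I\}.$$
The *windup velocities* are the elements of $\mathcal V(\rho)=\bigcup_{I\subsetneq[m]}\mathcal V_I(\rho)$.

Informally, $\mathcal V_I(\rho)$ contains the mean drifts of $z$ when the controllers in $I$ meet their set-points and the others are switched off.

## 3 Stability under fluctuating rates

### 3.1 Preliminaries

The first lemma is Howard's policy improvement argument [15]. Part (a) is known from the theory of switched positive systems [16].

**Lemma 3.** *Let $A(\rho)$ be Hurwitz at every vertex of $\mathcal P$.*

*(a) There is $v>0$ with $v^TA(\rho)\le-\mathbf 1^T$ on $\mathcal P$. Hence $A(\rho)$ is Hurwitz on $\mathcal P$.*

*(b) For each $p\in\mathbb R^m$ there is a vertex $\rho[p]$ such that, with $h[p]^T:=-p^TCA(\rho[p])^{-1}$ and for all $\rho\in\mathcal P$,*
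$$h[p]^TA(\rho)+p^TC\le0,\qquad h[p]^Tb(\rho)\le h[p]^Tb(\rho[p]),$$
$$p^TG(\rho)\le p^TG(\rho[p]),\qquad p^Tr(\rho)\ge p^Tr(\rho[p]).$$

*Proof.* Fix $q\in\mathbb R^d$, and put $h_\rho^T=-q^TA(\rho)^{-1}$ for each vertex $\rho$. Let $h$ be one of these vectors with the largest sum of entries. Define a vertex by $\rho^*_k=\rho_k^+$ if $h^T\zeta_k>0$ and $\rho^*_k=\rho_k^-$ otherwise. It maximizes $h^Tb(\rho)$ and every entry of $h^TA(\rho)$ over $\mathcal P$. Thus $g^T:=h^TA(\rho^*)+q^T\ge0$, and
$$h_{\rho^*}^T-h^T=-g^TA(\rho^*)^{-1}\ge0.$$
By maximality $h=h_{\rho^*}$ and $g=0$, so $h^TA(\rho)+q^T\le0$ on $\mathcal P$.

The choice $q=\mathbf 1$ gives (a), and $q=C^Tp$ gives the first line of (b). Multiplying by $-A(\rho)^{-1}\ge0$ yields $-p^TCA(\rho)^{-1}\le h^T$. Multiplying this by $B$ and by $b(\rho)$ gives the second line. ◇

With a stable open loop, only the species $Z_i$ can accumulate.

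**Lemma 4.** *Let $A(\rho)$ be Hurwitz on $\mathcal P$.*

*(a) Every state $(0,0,z)$ is reachable from every state.*

*(b) There is a function $V_0\ge e^{\gamma(|x|+|u|)}$, nondecreasing in $u$ and bounded on $\{x=0,u=0\}$, such that $\mathcal L_\rho V_0\le c_0-V_0$ for some $c_0$ and all $\rho\in\mathcal P$.*

*Proof.* Take $v$ from Lemma 3.

(a) By (A1), each $z_i-u_i$ can be made arbitrarily large. Each species $X_j$ is the reactant of a reaction that decreases $v^Tx$, so $x$ can then be brought to $0$. Reference and comparison reactions finish the job.

(b) Let $R_0=e^{\epsilon v^Tx}$. For small $\epsilon$,
$$\mathcal LR_0\le R_0\big(c(1+|u|)-\epsilon|x|/2\big).$$
So $\mathcal LR_0+R_0$ is positive only where $|x|\le c(1+|u|)$, and it is at most $c_1e^{c_1|u|}$ for some $c_1$.

Fix $i$ and a simple path $n_i=j_1\to\dots\to j_n=\ell_i$. Write $y_0=u_i$, $y_q=x_{j_q}$ and $y_{n+1}=z_i$. Choose $L>mc_1$ with $e^L\ge2(d+2)$, and let
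$$R_i=e^{Lu_i}\phi,\qquad \phi=1+\sum_{q=1}^{n+1}e^{-y_q}\in[1,d+2].$$
The contributions to $e^{-Lu_i}\mathcal LR_i$ are bounded as follows.

- Reference reaction $i$ contributes at most $c$, and comparison reaction $i$ at most $-\eta_iu_iz_i/2$.
- Decreases of $y_q$, for $1\le q\le n$, contribute at most $cy_qe^{-y_q}\le c$.
- Increases of $y_q$, for $1\le q\le n+1$, contribute at most $-\gamma y_{q-1}e^{-y_q}$.

Hence $\mathcal LR_i\le e^{Lu_i}(c-\gamma\Sigma)$, where $\Sigma=u_iz_i+\sum_{q=1}^{n+1}y_{q-1}e^{-y_q}$. If $u_i\ge1$, a bound on $\Sigma$ bounds $y_{n+1},y_n,\dots,y_0$ in turn. So $\Sigma\to\infty$ uniformly as $u_i\to\infty$, and $\mathcal LR_i\le c-2R_i$.

Since $c_1e^{c_1|u|}\le c+\sum_{i\ge1}R_i$, the function $V_0=\sum_{i=0}^mR_i$ has the stated properties. ◇

Let $\pi$ be a stationary distribution under a state feedback, and let $g$ be any function of the state. In stationarity, $g(\xi(t))$ crosses each level upwards and downwards at the same mean rate. Integrating over the level gives
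$$\sum\mathbb E_\pi[\lambda\,(\Delta g)^+]=\sum\mathbb E_\pi[\lambda\,(\Delta g)^-]\in[0,\infty]. \tag{3}$$
The sums run over the closed-loop reactions, $\lambda$ is the propensity, and $\Delta g$ is the jump of $g$. In particular, $\mathbb E_\pi\mathcal Lg=0$ if either side is finite.

**Lemma 5.** *If the closed loop with constant rates $\rho$ has a stationary distribution $\pi$, then $A(\rho)$ is Hurwitz, all propensities are $\pi$-integrable, and $r(\rho)=G(\rho)\bar\nu$ for some $\bar\nu>0$. In particular $r(\rho)>0$.*

*Proof.* Applying (3) to $u_i$ and $z_i$ gives $\mu_i=\eta_i\mathbb E_\pi[u_iz_i]=\theta_i\mathbb E_\pi x_{\ell_i}$. So $\mathbb E_\pi u_i>0$. For $g=x_j$, the right side of (3) is at most $c\,\mathbb E_\pi x_j$. Going backwards along the path in (A1), we obtain $\mathbb E_\pi u_i<\infty$. Put $\bar\nu=D\,\mathbb E_\pi u$.

Suppose $A$ is not Hurwitz. By Perron–Frobenius, $v^TA=\lambda_0v^T$ with $\lambda_0\ge0$ and $0\ne v\ge0$. Put $s=v^Tx$. No edge leaves $\{j:v_j=0\}$. Hence the reactions that change $s$ have total rate at most $c(1+|u|+s)$, and (A2) gives $v^T(b+B\bar\nu)>0$. Apply (3) to $N(1-e^{-s/N})$. By Taylor's formula,
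$$\mathbb E_\pi\big[e^{-s/N}\big(\lambda_0s+v^T(b+BDu)\big)\big]\le c\,\mathbb E_\pi\big[e^{-s/N}(1+|u|+s)/N\big].$$
As $N\to\infty$, the right side tends to $0$ by dominated convergence. The left side increases to a positive limit, a contradiction.

Lemma 4 for the box $\{\rho\}$ now gives $\mathbb E_\pi V_0<\infty$. So $\bar x=\mathbb E_\pi x$ is finite, $A\bar x+b+B\bar\nu=0$, and $C\bar x=\mu$. These equations give $G\bar\nu=r$. ◇

The next lemma is our instability test. Part (b) handles critical cases.

**Lemma 6.** *Let $A(\rho)$ be Hurwitz on $\mathcal P$. Let the rates be a $\mathcal P$-valued function of $\xi$ and of an autonomous finite Markov chain $\sigma$, and let $\mathcal L$ be the joint generator. For $i$ in a nonempty set $J\subseteq[m]$, let*
$$\Phi_i=(p^i)^T(z-u)+h^i(\sigma)^Tx,\qquad W=\max_{i\in J}\Phi_i.$$
*Assume the following for some $a\in\mathbb R$.*

- ***(H1)** For each $i\in J$ we have $p^i_i>0$. Moreover, either $p^i_j\le0$ for all $j\ne i$, or there is $l\in J$ with $p^i_j<p^l_j$ for all $j\ne i$.*
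- ***(H2)** At each state, some $i$ with $\Phi_i=W$ satisfies $\mathcal L\Phi_i\ge a-cu_i$.*

*(a) If $a>0$, then from every initial state $\liminf_t|\xi(t)|/t>0$ with positive probability. In particular, all states are transient.*

*(b) Suppose $\sigma$ is absent. Let $M$ bound the moduli of the entries of all $p^i,h^i$, and put $\psi(s)=e^{-s}-1+s$. If $\epsilon>0$ and $\epsilon a+\mu_i\psi(\epsilon p^i_i)>0$ for all $i\in J$, then no stationary distribution satisfies $\mathbb E_\pi e^{2\epsilon M|\xi|}<\infty$.*

*Proof.* For each $N$ there is $c_N$ such that
$$\Phi_i=W\text{ and }z_i\le N\quad\Longrightarrow\quad W\le c_N(1+|x|+|u|). \tag{4}$$
This is immediate in the first case of (H1). In the second, $\Phi_l\le\Phi_i$ forces $|z|\le c(N+|x|+|u|)$. We also use that $\mathcal L\max_if_i\ge\mathcal Lf_l$ wherever $f_l$ attains the maximum.

(a) Let $f=W-\delta|u|$ with $\delta=a/(2|\mu|)$. For the index in (H2),
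$$\mathcal Lf\ge a/2+(\delta\eta_iz_i-c)u_i.$$
By (4) with $N$ large, $\mathcal Lf\ge a/2$ on $\Omega=\{W>c_N(1+|x|+|u|)\}$.

Start from $(0,0,ne_i)$ with $i\in J$, and let $L$ be the initial value of $f$. Then $L\to\infty$ as $n\to\infty$. Reactions change $f$ by at most $c$, and switches of $\sigma$ change it by at most $c|x|$. Uniformly in $n$, we have $\mathbb EV_0\le c$ and $\eta_j\mathbb E\int_0^tu_jz_j\le\mu_jt$. So the martingale part $\mathcal M_t$ of $f$ satisfies $\mathbb E\mathcal M_t^2\le ct$. Doob's inequality on the intervals $[0,2^qL]$, $q\ge0$, shows that with probability $1-O(1/L)$,
$$|\mathcal M_t|\le L/2+at/4\quad\text{for all }t.$$

For $\lambda>0$, the process $e^{-\lambda t}(V_0+c_0/\lambda)$ is a nonnegative supermartingale. So $V_0\le Le^{\lambda t}$ for all $t$, with probability $1-O(1/L)$. For $\lambda$ small and $L$ large, this gives $c_N(1+|x|+|u|)<L/2+at/4$.

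On these two events, $W\ge f\ge L/2+at/4$ up to and including the exit time from $\Omega$. The exit time is therefore infinite, and $|\xi(t)|\ge\gamma t$. Lemma 4(a) extends the conclusion to all initial states.

(b) Let $f_i=\Phi_i-\delta(|u|+V_0)$ and $f=\max_if_i$. For the index in (H2),
$$\mathcal Lf_i\ge a-\delta(|\mu|+c_0)+\big[(\delta\eta_iz_i-c)u_i+\delta V_0\big].$$
Given $\delta>0$, the bracket is nonnegative on $\{f>R\}$ for $R$ large. Indeed, either $\delta\eta_iz_i\ge c$, or (4) makes $|x|+|u|$ so large that $\delta V_0\ge cu_i$.

Reference reaction $i$ lowers $f_i$ by at least $p^i_i$. The function $\psi$ is nonnegative, and increasing on $[0,\infty)$. So for $\delta$ small, on $\{f>R\}$,
$$\mathcal Le^{\epsilon f}\ge e^{\epsilon f}\big(\epsilon\mathcal Lf_i+\mu_i\psi(\epsilon p_i^i)\big)>0 .$$
Thus $g=(e^{\epsilon f}-e^{\epsilon R})^+$ satisfies $\mathcal Lg\ge0$ everywhere, strictly on $\{f>R\}$. Also $g\le e^{\epsilon M|\xi|}$.

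If $\mathbb E_\pi e^{2\epsilon M|\xi|}<\infty$, then (3) gives $\mathbb E_\pi\mathcal Lg=0$, so $\pi(f>R)=0$. But $\pi$ charges every state $(0,0,ne_i)$ by Lemma 4(a), and $f\to\infty$ along these states. ◇

### 3.2 Any number of controllers

**Theorem 7.** *For any $m$, the following are equivalent.*

***(W)** $A(\rho)$ is Hurwitz on $\mathcal P$, and there is $w>0$ such that $w^Ty<0$ for all $\rho\in\mathcal P$ and all $y\in\mathcal V(\rho)$.*

***(LP)** There are $v>0$, $w>0$ and, for each $I\subsetneq[m]$, vectors $p^I\in\mathbb R^m$ and $h^I\in\mathbb R^d$, such that $p^I_i=w_i$ for $i\notin I$, $h^I_{n_i}<0$ for $i\in I$, and for all $\rho\in\mathcal P$*
$$v^TA(\rho)<0,\qquad (h^I)^TA(\rho)+(p^I)^TC<0,\qquad (h^I)^Tb(\rho)<(p^I)^T\mu .$$

*These conditions imply uniform stability. If in addition the rates are a state feedback or an exogenous stationary process in $\mathcal P$, then the law and all moments of $\xi(t)$ converge exponentially to limits independent of the initial state, and $\mathbb EX_{\ell_i}(t)\to\mu_i/\theta_i$.*

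To write (LP) as a finite program, replace each term $\rho_kh^T\zeta_k$, for $h=v$ or $h=h^I$, by a variable bounded below by both $\rho_k^-h^T\zeta_k$ and $\rho_k^+h^T\zeta_k$. By homogeneity, the strict inequalities may be given margin one. The program has $O(2^m(d+K+m))$ variables and constraints, and does not involve $\eta$ or $\kappa$.

*Proof.* **(LP) implies (W).** Let $y=G\nu-r\in\mathcal V_I(\rho)$ and $x=-A^{-1}(b+B\nu)\ge0$. Then
$$w^Ty=(p^I)^T(Cx-\mu)+(h^I)^T(Ax+b+B\nu)<0.$$

**(W) implies (LP).** The set $\mathcal D_I:=\bigcup_\rho\mathcal D_I(\rho)$ is a convex polyhedron. Indeed, in terms of the fluxes $f_k=\rho_kx_{j(k)}$, it consists of the vectors $Cx-\mu$ such that $x\ge0$, $\nu\ge0$ is supported in $I$, and
$$\sum_kf_k\zeta_k+B\nu=0,\qquad\rho_k^-x_{j(k)}\le f_k\le\rho_k^+x_{j(k)}.$$
By (W), it is disjoint from the polyhedral cone $\{y:\ y_i=0\ (i\in I),\ w^Ty\ge0\}$. Strict separation gives $p$ and $\lambda\ge0$ with $p_i=\lambda w_i$ for $i\notin I$ and $p^Ty\le-\gamma$ on $\mathcal D_I$. Thus $p^Tr(\rho)\ge\gamma$, and $p^TG_j(\rho)\le0$ for $j\in I$.

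Since $G\ge0$ and $G_{jj}\ge\gamma$, for small $\delta>0$ the vector
$$p^I=\frac{p-\delta\sum_{i\in I}e_i+\delta^2w}{\lambda+\delta^2}$$
satisfies $(p^I)^Tr>0$ and $(p^I)^TG_j<0$ on $\mathcal P$, for $j\in I$. Take $v$ from Lemma 3 and $h^I=h[p^I]+\delta'v$ with $\delta'>0$ small. Lemma 3(b) gives (LP).

**A common Lyapunov function.** Put $F_I=(p^I)^T(z-u)+(h^I)^Tx+\delta|u|$ and $F_{[m]}=0$. By (1), the coefficient of $u_j$ in $\mathcal L_\rho F_I$ is $\kappa_jh^I_{n_j}-\delta\eta_jz_j$. So for $\delta$ small, $N$ large and $I\subsetneq[m]$,
$$\mathcal L_\rho F_I\le-\gamma\Lambda\quad\text{whenever }z_j\ge N\text{ for all }j\notin I. \tag{5}$$
Take $N$ larger than the norm of every jump. We glue these functions by averaging over a threshold. For $0<\tau<1/(4m)$, let
$$I(\xi,t)=\{i:z_i\le t|\xi|\},\qquad F(\xi)=\frac1{\log(1/\tau)}\int_{\tau^2}^{\tau}F_{I(\xi,t)}(\xi)\,\frac{dt}t,$$
$$\Omega=\{\xi:\ \max(N,|x|+|u|)\le\tau^2|\xi|\}.$$

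Let $\xi\in\Omega$, let $\xi'$ be one jump away, and let $t\in[\tau^2,\tau]$. The following hold with constants independent of $\tau$.

- Both $I(\xi,t)$ and $I(\xi',t)$ are proper subsets of $[m]$, and (5) applies at $\xi$ to $I(\xi,t)$.
- For either of these sets $I$, we have $|F_I(\xi')-w^Tz'|\le ct|\xi|$, because $p^I$ agrees with $w$ outside $I$.
- The two sets differ only for $t$ in a set of Lebesgue measure at most $c/|\xi|$, because each $z_i/|\xi|$ moves by at most $c/|\xi|$.

Hence replacing $I(\xi',t)$ by $I(\xi,t)$ in the definition of $F(\xi')$ causes an error of at most $c/\log(1/\tau)$. Fix $\tau$ small. On $\Omega$ we then have
$$\mathcal L_\rho F\le-\gamma\Lambda,\qquad|\Delta F|\le c,\qquad F\ge w^Tz-c\tau|\xi|\ge\gamma|\xi|.$$
So $\mathcal L_\rho e^{\epsilon F}\le(-\gamma\epsilon+c\epsilon^2)\Lambda e^{\epsilon F}$ on $\Omega$.

Outside $\Omega$ we have $|\xi|\le c(1+|x|+|u|)$, and $|F|\le c|\xi|$ everywhere. So for small $\epsilon$, $e^{\epsilon F}+|\mathcal L_\rho e^{\epsilon F}|\le c+V_0/2$ outside $\Omega$. Thus $V=e^{\epsilon F}+V_0$ satisfies
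$$V\ge\gamma e^{\gamma|\xi|},\qquad\mathcal L_\rho V\le c-\gamma V\quad\text{for all }\rho\in\mathcal P .$$
Dynkin's formula with localization gives $\mathbb EV(\xi(t))\le e^{-\gamma t}V(\xi(0))+c$ for every admissible process. This proves uniform stability.

**Convergence.** Fix a state feedback or a deterministic rate path. Every unit-time transition kernel $P$ satisfies $PV\le e^{-\gamma}V+c$. Sublevel sets of $V$ are finite, so by Lemma 4(a), $P(\xi,\{0\})$ is bounded below on each of them, uniformly in the rates. By Harris' theorem [17, Theorem 1.3], these two bounds make $P$ a strict contraction on probability measures in a norm $\int(1+\beta V)\,d|\cdot|$. Both $\beta>0$ and the contraction factor depend only on the constants in the bounds.

This settles the case of a feedback. For a stationary rate process, extend it to negative times and condition on its path. The law at time $0$ of the chain started at time $-t$ converges exponentially in this norm, uniformly in the path, to a limit independent of the initial state. Averaging over the path and using stationarity gives the claim.

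Finally, $\mathbb E[Z_i-U_i]$ is bounded and has derivative $\theta_i\mathbb EX_{\ell_i}-\mu_i$. So the limit of $\mathbb EX_{\ell_i}$ is $\mu_i/\theta_i$. ◇

### 3.3 Two controllers

**Theorem 8.** *For $m\le2$, the following are equivalent.*

*(a) The closed loop has a stationary distribution at every vertex of $\mathcal P$.*

*(b) At every vertex, $A$ is Hurwitz, $\det G>0$ and $G^{-1}r>0$.*

*(c) Condition (W) holds.*

*(d) The closed loop is exponentially ergodic for every constant $\rho\in\mathcal P$.*

*(e) The closed loop is uniformly stable.*

*Proof.* By Theorem 7, (c) implies (d) and (e). Each of these implies (a), the latter by tightness of the time-averaged laws.

Assume (a) and fix a vertex. By Lemma 5, to obtain (b) it remains to show that $\det G>0$ when $m=2$. With $p=(-G_{21},G_{11})^T$, equation (2) reads
$$\mathcal L\Phi=(\kappa_2u_2-\bar\nu_2)\det G.$$
If $\det G<0$, Lemma 6(a) with $J=\{2\}$ gives transience. If $\det G=0$, strict convexity gives $\mathcal L\sqrt{1+\Phi^2}>0$ everywhere, since the second reference reaction changes $\Phi$. This contradicts (3), as the jumps are bounded and the propensities are integrable.

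Assume (b). By Lemma 3, $A$ is Hurwitz and $r>0$ on all of $\mathcal P$. This gives (c) for $m=1$. For $m=2$, the only element of $\mathcal V_{\{1\}}(\rho)$ is $(0,\ G_{21}r_1/G_{11}-r_2)^T$. Suppose its second entry is nonnegative, and let $p=(-r_2(\rho)/r_1(\rho),1)^T$. Then $p^TG_1\ge0\ge p^Tr$ at $\rho$, and hence also at the vertex $\rho[p]$. This contradicts
$$G_{11}r_2-G_{21}r_1=(G^{-1}r)_2\det G>0$$
at that vertex. The case $I=\{2\}$ is symmetric, so every $w>0$ satisfies (W). ◇

### 3.4 Three controllers

**Theorem 9.** *For $m\le3$, the following are equivalent.*

*(a) The closed loop is uniformly stable.*

*(b) There is $\epsilon_0>0$ such that every state feedback admits a stationary distribution with $\mathbb E_\pi e^{\epsilon_0|\xi|}<\infty$.*

*(c) Condition (W), or equivalently (LP), holds.*

*For rational data, these properties are decidable in polynomial time.*

*Proof.* Theorem 7 shows that (c) implies (a). Tightness of the time-averaged laws and Fatou's lemma show that (a) implies (b).

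Assume (b). By Theorem 8 we may take $m=3$, and we read indices modulo 3. By Lemma 5, at every $\rho$ the matrix $A$ is Hurwitz and $r=G\bar\nu>0$ with $\bar\nu>0$.

**Step 1: no windup velocity is nonnegative.** Fix $\rho$. Dividing row $i$ of $G$ by $r_i$ only rescales the entries of the vectors $p$ and $y$ below, so we may assume $r=\mathbf 1$. For $\{i,j,l\}=[3]$, let $\mathcal S_i$ be the segment from $e_i-e_j$ to $e_i-e_l$. Every $p\in\mathcal S_i$ satisfies $p^TG\bar\nu=p^Tr=0$. By (2) and Lemma 6(b) with $J=\{i\}$ and $a=0$,
$$\text{no }p\in\mathcal S_i\text{ satisfies both }p^TG_j\ge0\text{ and }p^TG_l\ge0. \tag{6}$$
Two disjoint closed sets can cover a segment only if one of them is empty. This gives the following consequence of (6).

(∗) *If $\max(p^TG_j,p^TG_l)\ge0$ on $\mathcal S_i$, then, after possibly exchanging $j$ and $l$, $G_{ij}$ is the strictly smallest entry of $G_j$ and $G_{il}$ is a largest entry of $G_l$.*

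Suppose the element of $\mathcal V_{\{1\}}(\rho)$ is nonnegative. This means that $G_{11}$ is a smallest entry of $G_1$. Then $p^TG_1\le0$ on $\mathcal S_1$, so (∗) applies because $p^TG\bar\nu=0$. Say $G_{12}$ is the strictly smallest entry of $G_2$. Then $e_3-e_1\in\mathcal S_3$ violates (6). By symmetry, no diagonal entry of $G$ is a smallest entry of its column.

Up to symmetry, it remains to exclude $y=\nu_1G_1+\nu_2G_2-\mathbf 1=y_3e_3$ with $\nu_1,\nu_2>0$ and $y_3\ge0$. On $\mathcal S_3$ we have $\nu_1p^TG_1+\nu_2p^TG_2=y_3$, so (∗) applies. Say $G_{31}$ is strictly smallest in $G_1$ and $G_{32}$ is largest in $G_2$.

Since $G_{22}$ is not smallest in $G_2$, we have $G_{12}<G_{22}$. Then $y_1=y_2$ gives $G_{31}<G_{21}<G_{11}$. So some $p\in\mathcal S_2$ has $p^TG_1=0$. For this $p$, $\nu_2p^TG_2=p_3y_3\le0$, and $p^TG\bar\nu=0$ yields $p^TG_3\ge0$. This violates (6).

**Step 2: if (W) fails, there is a spiral.** The velocities with $|I|\in\{0,2\}$ are nonzero and nonpositive, by $r>0$ and Step 1. They place no constraint on $w>0$. Each set $\mathcal V_j:=\bigcup_\rho\mathcal V_{\{j\}}(\rho)$ is compact. It is also convex, being a section of the polyhedron $\mathcal D_{\{j\}}$.

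Suppose (W) fails. By separation, the convex hull of $\mathcal V_1\cup\mathcal V_2\cup\mathcal V_3$ meets $\mathbb R^3_{\ge0}$. Thus $\sum_j\lambda_jy^j\ge0$ for a nonzero $\lambda\ge0$ and some
$$y^j=t_jG_j(\rho^j)-r(\rho^j)\in\mathcal V_j,\qquad t_j>0 .$$
Each $y^j$ has $y^j_j=0$ and, by Step 1, a negative entry. Relabel so that $\lambda_1>0$ and $y^1_3<0$. The third coordinate of the sum forces $\lambda_2>0$ and $y^2_3>0$, hence $y^2_1<0$. The first then forces $\lambda_3>0$ and $y^3_1>0$, hence $y^3_2<0$. The second forces $y^1_2>0$. So
$$y^j_{j+1}>0>y^j_{j-1}\quad\text{for all }j.$$
Choose $w>0$ with $w^Ty^1=w^Ty^2=0$. Then $w^Ty^3\ge0$.

**Step 3: a feedback follows the spiral.** Put
$$\omega_j=\min_{\rho\in\mathcal P}\frac{w^Tr(\rho)}{r_j(\rho)}>0,\qquad q^j=w-\omega_je_j .$$
Then $\min_\rho(q^j)^Tr(\rho)=0$. For $l\in\{j,j+1\}$ we have $y^l_j\le0$, so
$$t_l(q^j)^TG_l(\rho^l)=w^Ty^l-\omega_jy^l_j+(q^j)^Tr(\rho^l)\ge0 .$$
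For $0<\delta<1$ let $p^i=q^{i+1}+\delta e_i$. These vectors satisfy (H1) with $l=i-1$. Lemma 3(b) realizes the preceding inequalities at a single vertex. Namely, since $G\ge0$ and $r\le\mu$,
$$(p^i)^TG_l(\rho[p^i])\ge0\quad(l\ne i),\qquad(p^i)^Tr(\rho[p^i])\le\delta|\mu| .$$

Take $h^i=h[p^i]$, and let the feedback be $\rho[p^i]$, where $i$ is the first index that maximizes $\Phi_i$. By (2), (H2) holds with $a=-\delta|\mu|$. The bound $M$ can be chosen independently of $\delta$, and $p^i_i\ge w_i$. With $\epsilon=\epsilon_0/(2M)$ and $\delta$ small, Lemma 6(b) contradicts (b). ◇

**Corollary 10.** *Let $m\le3$. The closed loop with constant rates $\rho$ is exponentially ergodic if and only if $A(\rho)$ is Hurwitz and some $w>0$ satisfies $w^Ty<0$ on $\mathcal V(\rho)$.*

*Proof.* Apply Theorems 7 and 9 to the box $\{\rho\}$. It remains to show that exponential ergodicity gives $\pi$ an exponential moment. Lemmas 5 and 4 give $\pi(0)>0$ and $\mathbb E_\pi V_0<\infty$.

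Let $T$ be the first positive integer time at which $\xi=0$. By Kendall's renewal theorem [18, Theorem 15.1.1], geometric convergence of $\mathbb P_0(\xi(n)=0)$ to $\pi(0)$ gives $T$ an exponential moment under $\mathbb P_0$. The same holds under $\mathbb P_\pi$, since $\mathbb P_\pi(T=n)=\pi(0)\mathbb P_0(T\ge n)$.

Reaching $0$ takes at least $z_i-u_i$ firings of reference reaction $i$, so $\mathbb E_\xi T\ge(z_i-u_i)/\mu_i$. Jensen's inequality gives $\mathbb E_\pi e^{\gamma(z_i-u_i)}<\infty$, and Hölder's inequality concludes. ◇

## 4 Robust ergodicity with three controllers

### 4.1 A preliminary result

In this section $m=3$, $b=0$, $\mu=\theta=\mathbf 1$, and $A(\rho)$ is Hurwitz on $\mathcal P$. For $\alpha>0$ and $0<\beta<1$, let
$$\Gamma(\alpha,\beta)=\begin{bmatrix}1&0&2\\1+\alpha&\beta&\beta\\0&1&1\end{bmatrix}.$$

**Lemma 11.** *(a) If the rates are constant and $G=\Gamma(\alpha,\beta)$, the closed loop is exponentially ergodic for $\alpha<\beta$ and transient for $\alpha>\beta$.*

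*(b) Let the rates $\rho(\sigma)$ be driven by a finite Markov chain with generator $Q$. Suppose that matrices $H(\sigma)$ satisfy*
$$H(\sigma)A(\rho(\sigma))+\sum_{\sigma'}Q_{\sigma\sigma'}H(\sigma')+C=0,\qquad H(\sigma)B=\Gamma(\alpha_\sigma,\beta_\sigma). \tag{7}$$
*If some $w>0$ satisfies, for all $\sigma$,*
$$\alpha_\sigma w_2>w_3,\qquad(1-\beta_\sigma)w_3>\beta_\sigma w_1,\qquad w_1>(1-\beta_\sigma)w_2, \tag{8}$$
*then the conclusion of Lemma 6(a) holds.*

*Proof.* (b) Write $\Gamma=\Gamma(\alpha_\sigma,\beta_\sigma)$ and normalize $|w|=1$. Then (8) says that $w^T\Gamma_l>\Gamma_{ll}$ for each $l$. Also $\Gamma_{ll}\ge\Gamma_{l-1,l}$. So for small $\delta>0$, the vectors
$$p^i=w-(1+2\delta)e_{i+1}+\delta e_i$$
satisfy $(p^i)^T\Gamma_l>0$ for $l\ne i$, and $(p^i)^T\mathbf 1=-\delta$. They satisfy (H1), since $p^{i-1}$ exceeds $p^i$ outside coordinate $i$. With $h^i(\sigma)=H(\sigma)^Tp^i$, equation (7) gives $\mathcal L\Phi_i=(p^i)^T(\Gamma Du-\mathbf 1)$. Thus (H2) holds with $a=\delta$.

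(a) Direct computation shows that $\mathcal V_I$ is empty for $|I|=2$. The windup velocities are $-\mathbf 1$ and
$$(0,\alpha,-1)^T,\qquad(-1,0,(1-\beta)/\beta)^T,\qquad(1,\beta-1,0)^T. \tag{9}$$
So (W) amounts to (8) with all inequalities reversed, which is solvable when $\alpha<\beta$. Theorem 7 then applies. When $\alpha>\beta$, (8) itself is solvable, and (b) applies with a one-state chain. ◇

### 4.2 Main results

In the networks below, controller $i$ actuates $X_i$ and measures a species $Y_i$ that degrades at rate $1$. Unlabelled reactions have rate $1$. The graphs are acyclic and every species is consumed, so $A$ is Hurwitz. The entry $G_{ij}$ is the expected number of molecules of $Y_i$ descended from one molecule of $X_j$.

**Theorem 12.** *Fix any $\eta,\kappa>0$, and consider the network*
$$\begin{gathered}X_1\to Y_1+Y_2,\qquad X_1\to Y_1+Y_2+T,\qquad X_2\to Y_3+S,\qquad X_3\to2Y_1+Y_3+S,\\ T\xrightarrow{\rho_1}S,\qquad S\xrightarrow{\rho_2}Y_2,\qquad S\to\emptyset,\qquad Y_i\to\emptyset .\end{gathered}$$

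*(a) The closed loop is exponentially ergodic for all constant $\rho_1,\rho_2>0$.*

*(b) Let an independent signal switch on at rate $10^{-2}$ and off at rate $10$. Let $\rho_1=\rho_2=100$ when it is on, and $\rho_1=\rho_2=10^{-3}$ when it is off. Then the closed loop is transient, and $\liminf_t|\xi(t)|/t>0$ with positive probability.*

*Proof.* (a) Here $G=\Gamma(\beta/2,\beta)$ with $\beta=\rho_2/(1+\rho_2)$. Apply Lemma 11(a).

(b) Let $H_{ij}(\sigma)$ be the expected time integral of the count of $Y_i$ in the open loop, started from one molecule of species $j$ and signal state $\sigma$. Conditioning on the first event gives (7). Here $\beta_\sigma$ is the probability that a molecule of $X_2$, or equally of $X_3$, leads to the reaction $S\to Y_2$. The number $\alpha_\sigma$ is the same probability for $X_1$.

A molecule of $T$ survives until the signal is on with probability at least $10/11$. It then becomes $S$, and next $Y_2$, before the signal switches, with probability $\frac{100}{110}\cdot\frac{100}{111}$. Hence
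$$\alpha_\sigma\ge\tfrac12\cdot\tfrac{10}{11}\cdot\tfrac{100}{110}\cdot\tfrac{100}{111}>\tfrac14 .$$
A molecule of $X_2$ can lead to $Y_2$ only if one of three events occurs.

- It reacts during an initial on-period. This has probability at most $1/11$.
- The signal switches on during the lifetime of $X_2$ or of the resulting $S$. This has probability at most $2\cdot10^{-2}$.
- The reaction $S\to Y_2$ fires while the signal is off. This has probability at most $10^{-3}$.

So $0<\beta_\sigma<1/5$, and $w=(4,4,1)^T$ satisfies (8). ◇

The rate $\rho_1$ does not appear in the static gain. Its fluctuation matters because it releases the molecules from the first loop just when $\rho_2$ is high.

**Theorem 13.** *For unimolecular networks with rational data and three controllers, it is coNP-hard to decide whether the closed loop is ergodic for every constant $\rho\in\mathcal P$. This holds for acyclic networks and any fixed $\eta,\kappa>0$, even under the promise that the closed loop is either exponentially ergodic for all $\rho$ or transient for some $\rho$.*

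*Proof.* Given a graph with $E$ edges and no isolated vertices, and an integer $1\le n\le E$, it is NP-complete to decide whether its maximum cut size $n^*$ is at least $n$ [19]. Put $\tau=(n-\frac12)/(9E)$.

Below, a star denotes a rate ranging over $[1/2,2]$, independently for each reaction. For each vertex $i$, introduce a species $S_i$ with reactions $S_i\xrightarrow{*}Y_2$ and $S_i\to\emptyset$. For each edge $e=\{i,j\}$ with $i<j$, introduce species $T_e^+,T_e^-$ and reactions
$$\begin{gathered}T_e^\pm\xrightarrow{*}S_i,\qquad T_e^\pm\to S_j,\qquad X_1\xrightarrow{1-\tau}Y_1+Y_2+T_e^+,\qquad X_1\xrightarrow{\tau}Y_1+T_e^+,\\ X_2\to Y_3+T_e^-,\qquad X_3\to2Y_1+Y_3+T_e^- .\end{gathered}$$
This network has polynomial size and satisfies (A1) and (A2).

A molecule of $S_i$ becomes $Y_2$ with a probability $t_i$ that ranges over $[1/3,2/3]$. A molecule of $T_e^\pm$ does so with probability $q_e^\pm t_i+(1-q_e^\pm)t_j$, where each $q_e^\pm$ ranges over $[1/3,2/3]$. Let $s^\pm$ be the average of the latter probabilities over the edges. Then $G=\Gamma(\alpha,\beta)$ with $\alpha=s^+-\tau>0$ and $\beta=s^-$.

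For fixed $t$, the maximum of $s^+-s^-$ is $\frac1{3E}\sum_{e=\{i,j\}}|t_i-t_j|$. This is convex in $t$, so it is maximized with all $t_i\in\{1/3,2/3\}$. Therefore
$$\max_{\rho\in\mathcal P}(\alpha-\beta)=\frac{n^*-n+1/2}{9E}.$$
By Lemma 11(a), the closed loop is exponentially ergodic throughout $\mathcal P$ if $n^*<n$, and transient somewhere in $\mathcal P$ if $n^*\ge n$. ◇

## 5 Examples

### 5.1 Example 1 - Two interconverting species

Consider
$$X_1\xrightarrow{\rho_1}\emptyset,\qquad X_2\xrightarrow{\rho_2}\emptyset,\qquad X_1\xrightarrow{\rho_3}X_2,\qquad X_2\xrightarrow{\rho_4}X_1,$$
where controller $i$ actuates and measures $X_i$, with set-point $x_i^*=\mu_i/\theta_i$. The matrix $A$ is Hurwitz, $\det G=\theta_1\theta_2/\det A>0$, and $G^{-1}r=-Ax^*$. By Theorem 8, ergodicity for all constant rates and uniform stability are both equivalent to
$$\frac{\rho_3^+}{\rho_2^-+\rho_4^-}<\frac{x_2^*}{x_1^*}<\frac{\rho_1^-+\rho_3^-}{\rho_4^+}.$$

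### 5.2 Example 2 - An exact fluctuation margin

Take the network of Theorem 12 with $\rho_k\in[\rho_k^-,\rho_k^+]$ for $k=1,2$, and put $\beta^\pm=\rho_2^\pm/(1+\rho_2^\pm)$. By (9), condition (W) reads
$$\beta^+w_2<2w_3,\qquad w_3<\rho_2^-w_1,\qquad w_1<(1-\beta^+)w_2 .$$
Eliminating $w$ and applying Theorem 9, the closed loop is uniformly stable if and only if
$$\rho_2^+<2\rho_2^-.$$
Every constant value of $\rho_2$ gives exponential ergodicity, but uniform stability is lost as soon as $\rho_2$ may vary by a factor of two.

## 6 Conclusion

For unimolecular networks satisfying (A1) and (A2), with at most three antithetic controllers, one linear program decides uniform stability. With two controllers, it suffices to check constant rates at the vertices of the box. With three, checking all constant rates is both insufficient and coNP-hard. For four or more controllers we have proved only that the program is sufficient. An exact criterion in that case, and an extension to bimolecular networks, are left open.
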